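# A Short Proof that FARMER and WARMR Agree for a Restricted Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

FARMER and WARMR search a multi-relational database for frequent queries. WARMR removes duplicates by testing θ-subsumption, while FARMER has no such test. Nijssen and Kok showed that the two outputs nevertheless match one to one, up to equivalence, if every predicate has at most one mode. We give a short proof of this theorem under the same restriction. The idea is to name each variable after the predicate, inputs and constants that introduce it. With these names, θ-subsumption (which keeps the head of a query fixed) is set inclusion, and each algorithm lists the same family of sets without repetition.

## 1. Introduction

Frequent item sets are easy to list without repetition, because two patterns are the same precisely when they contain the same items. APRIORI (Agrawal et al., 1996) and set enumeration trees (Rymon, 1992) rely on this. For queries over several tables the situation is harder, as different sets of atoms may have the same meaning. WARMR (Dehaspe and De Raedt, 1997) therefore compares each new query with earlier ones by θ-subsumption.

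FARMER (Nijssen and Kok, 2001a,b) replaces these comparisons by a tree in which atoms are copied between nodes. The main theorem about it (Nijssen and Kok, 2001b, Corollary 13) says that, if no predicate has two modes, each query found by either algorithm is equivalent to exactly one query found by the other. The original proof, which is the only one we know, consists of six theorems. It shows by a unification argument that both algorithms produce reduced queries in the sense of Plotkin (1969). It then shows that equivalent reduced queries are alphabetic variants, and introduces a recursive sorting procedure to identify the variant that FARMER generates.

We prove the same theorem without reduced queries, unification or sorting. Their place is taken by a choice of variable names under which equivalent queries are equal as sets. The proof covers every database and support threshold, includes the pruning of infrequent queries, and uses no earlier result.

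Section 2 gives the definitions, recalls WARMR and discusses the work on which we draw. Section 3 describes FARMER. Section 4 contains the proof, and Section 5 concludes.

## 2. Frequent Queries

### 2.1 Bias and subsumption

All queries have the same head $key(X_1,\ldots,X_r)$, so we identify a query with its body, a sequence of atoms without function symbols. The notations $C\subseteq D$ and $C=D$ refer to the underlying sets of atoms.

A *bias* is a finite set of declarations $mode(m,p(c_1,\ldots,c_n))$. Each $c_i$ marks its position as an input ($+$), an output ($-$) or a constant ($\#$). Positions are typed, and a variable has the type of the position that introduces it.

**Definition 1** *The empty sequence is a query. If $Q$ is a query, then $Q,A$ is a query, and we say that the atom $A$ refines $Q$, if $A$ follows a mode in this sense:*

1. *its inputs are variables of the head or of $Q$, its $\#$ positions hold constants, and all of these have the right types;*
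2. *its outputs are distinct variables that occur neither in the head nor in $Q$;*
3. *in $Q,A$ the mode is used at most $m$ times with the same constants.*

*A bias is restricted if it has at most one mode for each predicate.*

One may also count the uses in condition 3 separately for each choice of inputs. Our proof covers both readings, since it only needs the bound to pass from a set of atoms to its subsets.

The *support* of a query is the number of assignments to the head variables for which the body can be satisfied in the database. A query is *frequent* if its support reaches a given threshold. A query contained in a frequent query is clearly frequent. We assume that the empty query is frequent, since otherwise there is nothing to find.

**Definition 2** *We write $C\succeq D$ ($C$ θ-subsumes $D$) if $C\theta\subseteq D$ for some substitution $\theta$ that fixes the head variables. The queries are equivalent, written $C\sim D$, if $C\succeq D$ and $D\succeq C$.*

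### 2.2 WARMR

WARMR maintains sets $L_k$ and $I_k$ of frequent and infrequent queries of length $k$. Initially $L_0$ holds the empty query and $I_0=\emptyset$. To build the set of candidates $C_{k+1}$, it goes through the refinements $Q,A$ of the queries $Q\in L_k$. Each one is added to $C_{k+1}$ unless

- **(a)** it is subsumed by a query in $I_0\cup\dots\cup I_k$, or
- **(b)** it is equivalent to a query in $L_0\cup\dots\cup L_k$ or to one already in $C_{k+1}$.

The candidates are then counted and divided over $L_{k+1}$ and $I_{k+1}$. The queries *found* are the members of the sets $L_k$.

### 2.3 Related work

The tools in our proof are known from other settings. Naming a new object after the rule and the arguments that create it is Skolemization, as used in the Skolem chase (Marnette, 2009). Matching a clause from left to right when every match is forced is the principle of determinate subsumption (Kietz and Lübbe, 1994). The fact that a skipped element never returns underlies set enumeration trees (Rymon, 1992), and also the enumeration of connected subgraphs by Wernicke (2006), where new elements become available along the way.

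From Nijssen and Kok (2001b) we take two ideas. One is that neither algorithm uses a mode twice in a query with the same inputs and constants (see the proofs of their Theorems 7 and 10). The other is to analyse WARMR by removing the last atom of a query (their Theorem 12). Both steps are proved in full below. Our contribution is to observe that the first allows Skolem names, and that these make the comparison of variants unnecessary.

## 3. FARMER

The *stem* of an atom is what remains when its outputs are blanked out. For example, under the mode $p(+,\#,-)$ the atom $p(X,a,Y)$ has stem $p(X,a,\cdot)$.

FARMER builds an ordered tree, level by level. The root stands for the empty query. Every other node holds an atom and stands for the query read along the branch from the root. The children of the root are the atoms that refine the empty query, one for each stem.

After a level has been counted, only its frequent nodes are expanded. A frequent node with atom $A$ receives the following children, from left to right:

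- **Rule 1.** The refining atoms that have an output of $A$ among their inputs, one for each stem.
- **Rule 2.** A copy of each frequent right brother of the node, if condition 3 permits it. A copy keeps its stem, and its outputs are renamed if they are not new.

The queries *found* are those of the frequent nodes.

Our description makes three points explicit that the original definitions and pseudo-code leave implicit. Each is needed for the theorem to hold:

- Substitutions fix the head, or test (a) could discard frequent queries.
- Copies obey condition 3, or FARMER could leave the bias.
- Atoms without inputs, if there are any, start at the root, or FARMER would never generate them.

## 4. FARMER vs WARMR

From here on the bias is restricted. We proceed in three steps:

1. We choose variable names for which θ-subsumption is inclusion.
2. We show that WARMR finds every frequent query with such names exactly once.
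3. We show the same for FARMER.

### 4.1 Names that turn θ-subsumption into inclusion

For each stem $s$ and output position $i$ we reserve a separate variable $Y_{s,i}$ that is not in the head. The stem may itself contain such variables. The subscript is only a label, and substitutions do not act on it.

**Definition 3** *A query is standard if no stem occurs in it twice, and every atom with stem $s$ has the variable $Y_{s,i}$ at each output position $i$.*

Thus, across all standard queries, **an atom is determined by its stem**.

If a stem $s$ does not occur in a standard query $Q$, then neither do the variables $Y_{s,i}$. We are therefore free to choose them as outputs when $Q$ is refined by an atom with stem $s$. The choice of new variables has no effect on support, subsumption or further refinement. So, as long as an algorithm never repeats a stem within a query, we may name its variables in such a way that all its queries are standard.

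**Theorem 4** *For a restricted bias and standard queries $C$ and $D$, we have $C\succeq D$ if and only if $C\subseteq D$. In particular, $C\sim D$ if and only if $C=D$.*

The restriction matters here. With the two modes $p(+,-)$ and $p(+,\#)$, the query $p(X,Y)$ subsumes $p(X,a)$, whatever name we give to $Y$.

**Proof** Inclusion clearly implies subsumption. Conversely, let $C\theta\subseteq D$. We show from left to right that $A\theta=A$ for every atom $A$ of $C$. The inputs of $A$ occur in the head or in earlier atoms, so $\theta$ fixes them. As the predicate has only one mode, the atom $A\theta$ of $D$ has the same stem as $A$. Hence it equals $A$. ■

We also need to know that a frequent query can be assembled in any order that respects its inputs. Given standard queries $Q\subseteq F$, call an atom of $F\setminus Q$ *ready for $Q$* if all its inputs occur in the head or in $Q$.

**Lemma 5** *For a restricted bias, let $Q\subseteq F$ be standard queries, with $F$ frequent. If $A$ is ready for $Q$, then $Q,A$ is a frequent standard query.*

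**Proof** Since $A\notin Q$, the stem of $A$ does not occur in $Q$, so the outputs of $A$ are new. Its inputs are available by assumption. Correct types, the bound in condition 3 and frequency are all inherited from $F$. ■

### 4.2 Both algorithms list the same sets

In the next two theorems, queries with the same set of atoms count as the same query.

**Theorem 6** *For a restricted bias, and with suitable variable names, WARMR finds precisely the frequent standard queries, each of them once.*

**Proof** Suppose that $A$ refines $Q\in L_k$ and has the same stem as an atom $A'$ of $Q$. Mapping the outputs of $A$ to those of $A'$ shows that $(Q,A)\sim Q$, so test (b) rejects this refinement. We may therefore take all candidates to be standard. By Theorem 4, test (a) rejects a standard query only if it contains an infrequent one, and test (b) rejects it exactly if it is already present. In particular, no query is found twice.

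We show by induction on $k$ that every frequent standard query of length $k$ is in $L_k$. This holds for $k=0$. Let $F$ have length $k+1$ and last atom $A$. By induction $L_k$ contains a query $Q=F\setminus\{A\}$. The atom $A$ is ready for $Q$, so by Lemma 5 WARMR tries $Q,A$. Test (a) does not reject this frequent query, and test (b) does so only if $F$ is already in $C_{k+1}$. Hence $F\in L_{k+1}$. ■

**Theorem 7** *For a restricted bias, and with suitable variable names, FARMER finds precisely the frequent standard queries, each of them once.*

The branch that leads to a query $F$ is given by a simple instruction: *always step to the leftmost child that belongs to $F$.*

**Example 1** Let the head variable $X$ be a person. Take the modes $owns(+,-)$, from persons to cars, $red(+)$ and $fast(+)$ for cars, and $young(+)$ for persons. Suppose that all queries are frequent, and write $Y$ for the standard output of the stem $owns(X,\cdot)$. The query $F=young(X),owns(X,Y),red(Y)$ is reached as follows.

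| Current node | Children | Leftmost child in $F$ |
|---|---|---|
| root | $owns(X,Y),\ young(X)$ | $owns(X,Y)$ |
| $owns(X,Y)$ | $red(Y),\ fast(Y),\ young(X)$ | $red(Y)$ |
| $red(Y)$ | $fast(Y),\ young(X)$ | $young(X)$ |

**Proof** Walk down any branch and keep track of the list of stems of the current node's children. A step to a child removes that child and its left brothers from the list. Rule 2 only retains entries. A given stem can be added at only one node of the branch: the one that introduces the last of its inputs, or the root if it has no inputs outside the head. Therefore:

> $(*)$ A stem occurs at most once in the list, and after leaving the list it never returns.

In particular, no branch repeats a stem. We may thus take all queries in the tree to be standard, and a copy is then identical to its original.

Let $F$ be a frequent standard query. A branch that leads to $F$ uses only atoms of $F$. It cannot step to the right of a child that belongs to $F$, because by $(*)$ that atom would then occur nowhere on the branch. So it must always take the leftmost child in $F$, and $F$ is found at most once.

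To see that this walk reaches $F$, we show that at each of its nodes $Q$, *every atom of $F$ that is ready for $Q$ is a child of $Q$*. At the root this follows from Lemma 5. Suppose that it holds at $Q\neq F$. The first atom of $F$ outside $Q$ is ready, so $Q$ has a child in $F$. Let $A$ be the leftmost one. The query $Q,A$ is contained in $F$, so it is frequent and is expanded. Let $B$ be ready for $Q,A$. By Lemma 5 it refines $Q,A$, and there are two possibilities:

1. An input of $B$ is an output of $A$. Then Rule 1 adds $B$.
2. Otherwise $B$ was already ready for $Q$, so it is a brother of $A$. It is frequent by Lemma 5, and it lies to the right of $A$ by the choice of $A$. Then Rule 2 copies $B$.

So the claim holds at $Q,A$. Every step adds a new atom of $F$, and after $|F|$ steps the walk reaches $F$. ■

The theorem of Nijssen and Kok is now immediate.

**Corollary 8** *For a restricted bias, each query found by either of FARMER and WARMR is equivalent to exactly one query found by the other.*

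**Proof** Renaming variables outside the head preserves equivalence. After such a renaming, both outputs consist of the same standard queries, each occurring once (Theorems 6 and 7). Different standard queries are not equivalent (Theorem 4). ■

## 5. Conclusions and further work

With one mode per predicate, the stem of an atom plays the role of an item. Once variables are named after stems, the subsumption tests of WARMR are inclusion tests, and the tree of FARMER is a set enumeration tree in which an item appears as soon as its inputs do. The argument does not depend on the order in which WARMR tries refinements, or on the order in which FARMER lists new atoms.

The intermediate facts about the two algorithms in the original proof now come as by-products. Corresponding queries are alphabetic variants, since they have the same standard form. They are also reduced, since the proof of Theorem 4 shows that a substitution which maps a standard query into itself fixes every atom.

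Our argument does not cover the variant of FARMER that may repeat a stem (Nijssen and Kok, 2001b, Section 4.3). There a stem no longer determines its outputs, and a similar proof would need a canonical way to tell the repeated atoms apart.
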